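# Exponential Hedging Cost Under an Aggregate Budget Needs log\* n Announced Regime Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $n$-step option-hedging game with variance parameter $c$ and a share budget $\sum_m|\Delta_m|\le nB$, Chen showed that a call-like payoff of slope $L>B$ costs $(1+o(1))\,Ls\,\alpha_n^{1-B/L}$. Here $s$ is the initial price and $\alpha_n\sim e^{\sqrt{cn}-c/2}$. The adversary in that lower bound changes its return law $\Theta(n)$ times. We determine how far this number can be reduced.

Suppose that returns are i.i.d. within each of at most $J$ regimes, and that the player is warned just before the last round of each regime. For payoffs within a constant of $y\mapsto Ly$, we prove that the value is, *uniformly in $J$*,
$$(1+o(1))\;Ls\min_{1\le x\le L/B}\frac{\varphi_J(x)}{x}\,\alpha_n^{1-Bx/L}+O(1),$$
where $\varphi_J$ is the $J$-fold iterate of $x\mapsto e^{x-1}$. For fixed $J$ the value stays bounded, and its size is a *tower of $J$ exponentials*. It passes from $O(\log n)$ to $e^{\Omega(\sqrt n)}$ in a window $J=\log^*n+O(1)$. Chen's exponent is attained exactly when $J-\log^*n\to\infty$, and Chen's leading constant exactly when $J/\sqrt n\to\infty$. Without the warning, a single change attains both. When each position is also capped at a constant $C>L$, the regime dates are public and $J$ is fixed, we find the limiting value up to an additive constant or, beyond an explicit threshold, the exact growth exponent.

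## 1 Introduction

A minimax lower bound is stronger when the adversary that proves it is simpler. This paper asks how simple an adversary can be and still make hedging with limited positions exponentially expensive.

In the game of Abernethy, Frongillo and Wibisono [2], a player hedges an option against returns whose conditional second moments are about $c/n$. With unlimited positions and small jumps, the value converges to the Black–Scholes price. Chen [6] proved that position limits destroy this convergence. A per-step limit of $B<L$ shares costs $\Theta(e^{\sqrt{cn}})$, and the aggregate limit $\sum_m|\Delta_m|\le nB$ costs $\Theta(e^{(1-B/L)\sqrt{cn}})$.

The two lower bounds use very different adversaries. The per-step bound uses one constant return. The aggregate bound uses a "burst-linear" path, whose second phase has a new return in every round. We show that the aggregate exponent survives when the number of distinct returns is cut from $\Theta(n)$ to slightly more than $\log^*n$. If the changes are announced, it does not survive any further cut. Here $\log^*n$ is the number of natural logarithms needed to bring $n$ to $1$ or below.

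**Contributions.** Throughout, $c$ and $0<B<L$ are fixed, and the payoff $g\ge0$ satisfies $|g(y)-Ly|\le D$. Items 1–3 concern the aggregate budget with no per-step cap.

1. **Tight rate for every number of regimes** (theorem 3.3, §3). We prove the formula in the abstract, with relative error $O(1/\log n)$ and additive error $D$. The lower bound uses a deterministic path that the player knows in advance. The upper bound allows hidden laws and adaptively chosen dates, and needs only one round of warning.

2. **Three thresholds** (theorem 4.2, §4.1). For fixed $J$, the value is asymptotically within $D$ of $Bs\,\varphi_J(L/B)$. Exponential growth begins at $\log^*n+O(1)$ regimes. The exponent $1-B/L$ takes $\log^*n+\omega(1)$ regimes, and the full rate of [6] takes $\omega(\sqrt n)$.

3. **The value of a warning** (proposition 4.3, §4.2). With two regimes the value is bounded if the change is announced one round ahead. If it is not announced, the value is asymptotic to that of the unrestricted game.

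4. **Bounded positions** (theorem 5.2, §5). Under an additional cap $|\Delta_m|\le C$ with $C>L$, public dates and fixed $J$, a different scalar recursion determines the value up to $D$, or else its exact exponent. For each fixed $J$, a large enough constant cap keeps the value bounded.

**Organization.** §2: the game and its rate function. §3: matching bounds. §4: consequences. §5: bounded positions. §6: related work. §7: open problems.

## 2 Sequential Games with Regime-Switching Adversaries

### 2.1 Problem setting

Fix $c>0$ and $0<B<L$, and write
$$\rho=\frac LB,\qquad h=\sqrt{e^{c/n}-1},\qquad \eta=\log(1+h),\qquad H=n\eta,\qquad \alpha_n=e^H .$$
Then $H=\sqrt{cn}-c/2+o(1)$ and $\eta H=O(1)$. We always take $n$ large in terms of $c$ and $\rho$.

Let $g:[0,\infty)\to[0,\infty)$ be measurable with
$$|g(y)-Ly|\le D\qquad\text{for all }y\ge0. \tag{1}$$
This covers calls, straddles and the affine-tail losses of [6].

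**Definition 2.1 (Aggregate-budget game).** Let $\zeta_n\in[h,1)$, and let $\mathcal T_n$ be the set of laws on $[-\zeta_n,\zeta_n]$ with second moment at most $h^2$. The price starts at $S_0=s>0$. In round $m$ the player holds $\Delta_m$ shares, a return $T_m$ is drawn from a law in $\mathcal T_n$, and $S_m=S_{m-1}(1+T_m)$. With $I_m=S_m-S_{m-1}$, the loss is
$$g(S_n)-\sum_{m=1}^n\Delta_mI_m .$$
The player must satisfy $\sum_m|\Delta_m|\le nB$ on every play.

Positions are counted in shares, as in [6, §11]. By Cauchy–Schwarz, every law in $\mathcal T_n$ has mean in $[-h,h]$. Hence $\mathbb E S_m\le se^{m\eta}$ against every adversary.

When the adversary may choose a new law in each round, the value for convex nondecreasing affine-tail payoffs is $(1+o(1))R_n$ [6, Theorems 11.4 and 11.5], where
$$R_n:=Ls\,\alpha_n^{1-B/L}.$$
We use this result only for comparison.

**Definition 2.2 (Announced regimes).** A *$J$-regime adversary* divides the rounds into at most $J$ consecutive regimes.

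- At the start of a regime it secretly chooses a law in $\mathcal T_n$. Every return in that regime is a fresh draw from this law.
- Before the player acts in a round, the adversary declares whether that round is the last of the current regime. Round $n$ always is.

Both choices may depend on the past and on private randomness. Let $V_{n,J}$ be the infimum over player strategies of the supremum over these adversaries of the expected loss.

A *$J$-regime path* is a deterministic return sequence in $[0,h]^n$ that is constant on each of at most $J$ consecutive blocks covering the rounds. Let $\underline V_{n,J}$ be the supremum over these paths of the least loss of a player who knows the whole path.

The constant price path gives $0\le\underline V_{n,J}$, and clearly $\underline V_{n,J}\le V_{n,J}$. For $J=n$ the adversary can end a regime in every round, so $V_{n,n}$ is the unrestricted aggregate value. Without a budget, the value lies within $D$ of $Ls$: the player can hold $L$ shares, and the adversary can keep the price constant. The premium due to the budget is therefore $V_{n,J}+O(1)$.

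### 2.2 The rate function

Let $\varphi(x)=e^{x-1}$ and $\psi(x)=1+\log x$. These are mutually inverse increasing maps of $[1,\infty)$, with $\psi(x)\le x\le\varphi(x)$. Write $\varphi_i$ and $\psi_i$ for their $i$-fold iterates, with $\varphi_0=\psi_0=\mathrm{id}$.

**Definition 2.3 (Rate function).**
$$Q_{n,J}:=\min_{1\le x\le\rho}\ \frac{\varphi_J(x)}{x}\,e^{H(1-x/\rho)} . \tag{2}$$

**Lemma 2.4 (The minimizer).** *Let $x$ attain the minimum in (2), and put*
$$x_i=\varphi_i(x),\qquad P=\prod_{i=1}^{J-1}x_i,\qquad G=\sum_{i=0}^{J-1}(x_i-1).$$

(a) *We have $x>1$ and $P\le H/\rho+1/x$, with equality if $x<\rho$.*

(b) *We have $(J-1)(x-1)\le\log(H+1)$.*

(c) *We have $G=O(H/\log H)$, uniformly in $J$.*

(d) *For fixed $J$ and all large $n$, $x=\rho$.*

*Proof.* The logarithm of the objective is
$$f(u)=\varphi_{J-1}(u)-1-\log u+H(1-u/\rho).$$
Since $\varphi'=\varphi$, the chain rule gives
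$$f'(u)=\prod_{i=1}^{J-1}\varphi_i(u)-\frac1u-\frac H\rho .$$
As $f'(1)<0$, we have $x>1$. Hence $f'(x)\le0$, with equality if $x<\rho$. This is (a). For fixed $J$ and large $n$, $f'<0$ on all of $[1,\rho]$, which gives (d).

By (a),
$$\sum_{i=0}^{J-2}(x_i-1)=\log P\le\log(H+1).$$
Since $x_i\ge x$, this gives (b). It also gives $G\le\log(H+1)+x_{J-1}$. If $J\le2$, then $x_{J-1}\le\varphi(\rho)$. If $J\ge3$, then
$$x_{J-1}(1+\log x_{J-1})=x_{J-1}x_{J-2}\le P\le H+1,$$
so $x_{J-1}=O(H/\log H)$. This proves (c). □

**Remark 2.5 (Where the tower comes from).** Against a known rising path, the player earns $nB$ times its largest increment. A geometric climb from $u$ to $v$ with increments at most $\lambda$ takes about $(v/\lambda)\log(v/u)$ rounds. Each regime thus costs the adversary a relative-entropy term, and
$$\max_{v>0}\,[\,xv-v\log(v/u)\,]=u\,\varphi(x).$$
So each regime applies $\varphi$ once. The next section makes this precise, allowing for the speed limit $h$ and for integer regime lengths.

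## 3 Premium Characterization

In the next two proofs, $x$, $x_i$, $P$ and $G$ are as in lemma 2.4.

**Theorem 3.1 (Lower bound via a piecewise-geometric path).** *For all $n\ge n_0(c,\rho)$ and $1\le J\le n^{3/4}$,*
$$\underline V_{n,J}\ \ge\ Ls\,Q_{n,J}\,e^{-\epsilon}-D,\qquad \epsilon:=2\eta+2J\eta^2 .$$

*Proof.* Since $\epsilon=O(n^{-1/4})$, we may assume $\eta\le1/4$, $H\ge\rho$ and $\epsilon<\rho-1$. We number the regimes backward, so that regime $0$ is last and regime $J-1$ is first.

*Target levels.* Put
$$\gamma=\frac{H/\rho}{P-1/x},\qquad \bar y_i=\gamma\prod_{l=i+1}^{J-1}x_l\quad(0\le i\le J-1).$$
By lemma 2.4(a), $\gamma\ge1$, and either $\gamma=1$ or $x=\rho$. The targets satisfy $\bar y_0\ge\dots\ge\bar y_{J-1}=\gamma$, and
$$\bar y_0=\gamma P=H/\rho+\gamma/x. \tag{3}$$

*Integer lengths.* Set $y_0=\bar y_0$. For $i=0,\dots,J-2$, let $k_i$ be the least nonnegative integer such that
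$$y_{i+1}:=y_i\exp(-k_i\eta/y_i)\ \le\ \bar y_{i+1}.$$
Write $\xi_i=\log(\bar y_i/y_i)\ge0$. We claim that, for $0\le i\le J-2$,
$$y_i\ge\tfrac12,\qquad \xi_i\le\eta/y_i,\qquad \xi_{i+1}\le\eta/y_i. \tag{4}$$
The first two bounds hold at $i=0$. Suppose that they hold at $i$. If $k_i\ge1$, its minimality gives the third bound. If $k_i=0$, then $\xi_{i+1}\le\xi_i$, which also gives it. Since $y_{i+1}\le y_i$, we obtain $\xi_{i+1}\le\eta/y_{i+1}$. Finally, $y_{i+1}\ge e^{-2\eta}\ge1/2$. This closes the induction.

*Time used by the later regimes.* Let $\delta_i=\xi_i-\xi_{i+1}$, so that $|\delta_i|\le\eta/y_i\le1/2$. From $\bar y_i/\bar y_{i+1}=x_{i+1}=e^{x_i-1}$ we get
$$k_i\eta/y_i=x_i-1-\delta_i,\qquad x_{i+1}y_{i+1}=y_ie^{\delta_i}.$$
Using $e^\delta-1-\delta\le\delta^2$ for $|\delta|\le1$, we find
$$k_i\eta=x_iy_i-x_{i+1}y_{i+1}+y_i(e^{\delta_i}-1-\delta_i)\ \le\ x_iy_i-x_{i+1}y_{i+1}+2\eta^2. \tag{5}$$
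For $J\ge2$, (4) also gives
$$x_{J-1}(\gamma-y_{J-1})\le x_{J-1}\gamma\,\xi_{J-1}=\bar y_{J-2}\,\xi_{J-1}\le\eta e^{\xi_{J-2}}\le2\eta .$$
For $J=1$ the left side is zero.

Give the first regime the remaining $k_{J-1}:=n-\sum_{i\le J-2}k_i$ rounds. Summing (5) and using (3) yields
$$k_{J-1}\eta\ \ge\ H(1-x/\rho)+\gamma(x_{J-1}-1)-\epsilon. \tag{6}$$
The right side is at least $(\rho-x)+(x-1)-\epsilon>0$, so $k_{J-1}\ge1$.

*The path.* Play log-return $\eta/\gamma$ for $k_{J-1}$ rounds. Then, for $i=J-2,\dots,0$, play log-return $\eta/y_i$ for $k_i$ rounds. If such a $k_i$ is positive, then $y_i>\bar y_{i+1}\ge1$. Every return that is played therefore lies in $[0,h]$.

Define $w$ by $wy_{J-1}=s\exp(k_{J-1}\eta/\gamma)$. Then regime $i$ ends at price $wy_i$. An increment is at most the log-return of its round times the final price of its regime. Since $y_{J-1}\le\gamma$, all increments lie in $[0,w\eta]$.

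*The loss.* The player gains at most $nB\,w\eta=BwH$. By (1) and (3), the loss is at least
$$Lwy_0-BwH-D=\frac{Lw\gamma}{x}-D\ \ge\ \frac{Ls}{x}\exp(k_{J-1}\eta/\gamma)-D .$$
Divide (6) by $\gamma\ge1$, and recall that $\gamma=1$ or $x=\rho$. This gives
$$k_{J-1}\eta/\gamma\ge H(1-x/\rho)+x_{J-1}-1-\epsilon .$$
Since $e^{x_{J-1}-1}=\varphi_J(x)$, the theorem follows. □

**Theorem 3.2 (Upper bound via last-round hedging).** *For all $n\ge n_0(c,\rho)$ and all $J\ge1$,*
$$V_{n,J}\ \le\ Ls\,Q_{n,J}\,e^{\eta(G+1)}+D .$$

*Proof.* *Strategy.* Let $b=L/x$ and $N=\lfloor nx/\rho-G\rfloor$. By lemma 2.4(c), $1\le N\le n$ for large $n$. Call the last $N$ rounds the *window*. Intersect the regimes with the window, and number the nonempty pieces $j=1,2,\dots$ in time order. There are at most $J$ of them.

If the current round is the $k$-th round of piece $j$ and has been declared its last, the player holds
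$$b\,(k-1+x_{J-j})$$
shares. In every other round the player holds nothing. The total is at most $b(N+G)\le bnx/\rho=nB$, so the budget is respected.

*An elementary inequality.* For $z>0$, $u\ge1$ and any integer $k\ge1$,
$$z^{k-1}\big[(k-1+u)-(k-1)z\big]\ \le\ \Big(1+\frac{u-1}{k}\Big)^k\ \le\ \varphi(u). \tag{7}$$
The first inequality is trivial if the bracket is negative. Otherwise it is the AM–GM inequality for the bracket and $k-1$ copies of $z$.

*A potential.* Let piece $j$ consist of the rounds $\tau_{j-1}+1,\dots,\tau_j$, where $\tau_0=n-N$. Let $z_j\in[1-h,1+h]$ be one plus the mean of its law. Define
$$X_m=b\,x_{J-j+1}\,S_m\,z_j^{-(m-\tau_{j-1})}\quad(\tau_{j-1}\le m<\tau_j),\qquad X_{\tau_j}=b\,x_{J-j}\,S_{\tau_j}.$$
The definitions agree where two pieces meet. For fixed $n$ all these variables are bounded.

Let $\mathbb E_m$ denote expectation given everything that either side knows just before $T_m$ is drawn. This includes the current law and the declaration for round $m$.

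If round $m$ is not the last of its piece, then $\Delta_m=0$ and $\mathbb E_mX_m=X_{m-1}$. If it is the $k$-th and last round of piece $j$, put $u=x_{J-j}$. By (7),
$$\begin{aligned}
\mathbb E_m[X_m-\Delta_mI_m]&=bS_{m-1}\big[uz_j-(k-1+u)(z_j-1)\big]\\
&=bS_{m-1}\big[(k-1+u)-(k-1)z_j\big]\\
&\le bS_{m-1}\,\varphi(u)\,z_j^{-(k-1)}=X_{m-1}.
\end{aligned}$$

*Conclusion.* Round $n$ ends a piece, so $X_n\ge bxS_n=LS_n$. Summing over the window shows that the expected loss is at most
$$D+\mathbb EX_{n-N}\ \le\ D+\frac Lx\,\varphi_J(x)\,s\,e^{\eta(n-N)} .$$
It remains to use $n-N\le n(1-x/\rho)+G+1$. □

**Theorem 3.3 (Tight rate for every number of regimes).** *Assume (1). There is a sequence $\varepsilon_n=O(1/\log n)$, depending only on $c$ and $\rho$, such that for all $n\ge n_0(c,\rho)$, $J\ge1$ and $s>0$,*
$$(1-\varepsilon_n)\,Ls\,Q_{n,J}-D\ \le\ \underline V_{n,J}\ \le\ V_{n,J}\ \le\ (1+\varepsilon_n)\,Ls\,Q_{n,J}+D .$$

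*Proof.* Lemma 2.4(c) and $\eta H=O(1)$ give $\eta(G+1)=O(1/\log n)$. The upper bound then follows from theorem 3.2. For $J\le J_0:=\lfloor n^{3/4}\rfloor$, the lower bound is theorem 3.1.

For $J>J_0$, use $\underline V_{n,J}\ge\underline V_{n,J_0}$. Evaluating (2) at $1$ gives $Q_{n,J}\le e^{H(1-1/\rho)}$. If $x$ is the minimizer for $J_0$, then lemma 2.4(b) gives
$$Q_{n,J_0}\ \ge\ e^{H(1-x/\rho)}\ \ge\ Q_{n,J}\exp\Big(-\frac{H\log(H+1)}{J_0-1}\Big).$$
The last factor is $1-O(n^{-1/4}\log n)$. □

**Remark 3.4 (Nothing needs to be learned).** The strategy of theorem 3.2 never looks at a price. It uses only the declarations. By theorem 3.3, telling the player the entire future would improve the worst-case value only within the stated errors.

## 4 Consequences

### 4.1 How many regimes are needed

Write $\log^{(i)}$ for the $i$-fold logarithm and $\ell=\log^*n=\min\{i:\log^{(i)}n\le1\}$.

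**Lemma 4.1 (Iterates of $\psi$).** *Let $n\ge3$.*

(a) *For $1\le i\le\ell$, we have $\psi_{\ell-i}(n)>i$.*

(b) *We have $1+\log2\le\psi_\ell(n)\le4$.*

(c) *As $i\to\infty$, $\psi_{\ell+i}(n)=1+(2+o(1))/i$, uniformly in $n$.*

*Proof.* For $i\le\ell$ we have $\psi_i(n)\ge\log^{(i)}n$. Part (a) follows from $\log^{(\ell-1)}n>1$ and $e^t\ge1+t$. Similarly $\psi_{\ell-2}(n)>e$, which gives the lower bound in (b).

For $t\ge1$ we have $\psi(t+3)\le\log t+3$. By induction, $\psi_i(n)\le\log^{(i)}n+3$ for $i\le\ell$. This gives the upper bound in (b).

For fixed $t>1$, the numbers $u_i=\psi_i(t)-1$ satisfy $u_{i+1}=\log(1+u_i)$ and decrease to $0$. Hence $1/u_{i+1}-1/u_i\to1/2$, and so $iu_i\to2$. Apply this at $t=1+\log2$ and at $t=4$. Monotonicity of $\psi_i$ then gives (c). □

**Theorem 4.2 (Three thresholds).** *Fix $c,L,B,s$ and a payoff satisfying (1), and let $n\to\infty$. The following statements hold for $V_{n,J}$, and equally for $\underline V_{n,J}$.*

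(a) **Tower.** *For fixed $J$,*
$$\limsup_{n\to\infty}\big|V_{n,J}-Bs\,\varphi_J(L/B)\big|\le D .$$

(b) **Exponent.** *Uniformly in $J\ge1$,*
$$\frac{\log(1+V_{n,J})}{\sqrt{cn}}=\Big(1-\frac BL\,\psi_{J-1}(n)\Big)_++o(1).$$

(c) **Onset.** *There is a constant $K=K(L/B)$ such that $V_{n,J}=O(\log n)$ for $J\le\log^*n-K$, and $V_{n,J}=e^{\Omega(\sqrt n)}$ for $J\ge\log^*n+K$.*

(d) **Deficit.** *If $J=J_n$ satisfies $J-\log^*n\to\infty$, then*
$$V_{n,J}=R_n\exp\Big(-(2+o(1))\,\frac BL\cdot\frac{\sqrt{cn}}{J-\log^*n}+o(1)\Big).$$

*Consequently, the exponent in (b) tends to $1-B/L$ if and only if $J_n-\log^*n\to\infty$. Moreover, $V_{n,J_n}/R_n\to1$ if and only if $J_n/\sqrt n\to\infty$.*

*Proof.* Part (a) follows from theorem 3.3 and lemma 2.4(d).

*A sandwich.* For every $A\ge1$,
$$H\Big(1-\frac{\psi_{J-1}(n)}\rho\Big)_+\ \le\ \log Q_{n,J}\ \le\ A-1+H\Big(1-\frac{\psi_{J-1}(A)}\rho\Big)_+ . \tag{8}$$
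For the right inequality, evaluate (2) at $\min\{\rho,\psi_{J-1}(A)\}$. For the left, lemma 2.4(a) shows that the minimizer has $x_{J-1}\le\max\{\rho,H+1\}\le n$. Thus $x\le\min\{\rho,\psi_{J-1}(n)\}$, while $\log Q_{n,J}\ge H(1-x/\rho)$.

*Part (b).* Both values are nonnegative and $Q_{n,J}\ge1$. Theorem 3.3 therefore gives $\log(1+V_{n,J})=\log Q_{n,J}+O(1)$, and likewise for $\underline V_{n,J}$.

Take $A=n^{1/4}$ in (8). For $J\le3$, both positive parts vanish when $n$ is large. For $J\ge4$, since $\psi$ is $1$-Lipschitz on $[1,\infty)$,
$$0\le\psi_{J-1}(n)-\psi_{J-1}(A)\le\psi_3(n)-\psi_3(n^{1/4})\to0 .$$

*Part (c).* If $J+1\le\ell-\lceil\rho\rceil$, then lemma 4.1(a) gives $\rho\le\psi_{J+1}(n)$. Hence $Q_{n,J}\le\varphi_J(\rho)\le1+\log n$.

If $J\ge\ell+K$ and $K$ is large enough, then $\psi_{J-1}(n)\le\psi_{K-1}(4)\le(1+\rho)/2$. By (8), $\log Q_{n,J}\ge H(1-1/\rho)/2$.

*Part (d).* Put $d=J-\ell$. In (8) take $A=\psi_r(n)$, where $r=1$ if $d\le n^{1/4}$, and $r=\lfloor\sqrt d\rfloor$ otherwise. In the first case, $A-1=\log n=o(H/d)$. In the second, $r-\ell\to\infty$, so $A-1=o(1)$.

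In both cases $r=o(d)$. By lemma 4.1(c), both $\psi_{J-1}(n)$ and $\psi_{J-1}(A)=\psi_{J-1+r}(n)$ equal $1+(2+o(1))/d$. Hence
$$\log Q_{n,J}=H\Big(1-\frac1\rho\Big)-(2+o(1))\frac{H}{\rho d}+o(1).$$
This tends to infinity, so the additive $D$ in theorem 3.3 is absorbed.

*The equivalences.* If $d$ is bounded above along a subsequence, then lemma 4.1(b) keeps $\psi_{J-1}(n)$ bounded away from $1$ along it. By (b), the exponent then stays bounded away from $1-B/L$. If $d\to\infty$, both claims follow from (d). □

For example, take $g(y)=y$, $s=1$ and $B=1/2$, so that $D=0$. The limits in (a) for $J=1,2,3,4$ are approximately $1.36$, $2.79$, $48.5$ and $2.5\times10^{41}$. At the other extreme, $J=n$ in (d) recovers the rate of [6].

### 4.2 Removing the warning

By theorem 4.2(a), two announced regimes have bounded value. The next result shows that this depends entirely on the announcement.

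**Proposition 4.3 (One unannounced change attains the full rate).** *Assume (1). Consider the paths with return $h$ in rounds $1,\dots,k$ and return $0$ afterward, where $1\le k\le n$ is not announced. Every strategy that respects the budget loses at least*
$$\frac{R_n}{1+h}-D$$
*on one of these paths. This holds even if the player is shown $T_m$ before choosing $\Delta_m$.*

*Proof.* Let $m_0=n-\lceil nB/L\rceil$ and $\sigma=s(1+h)^{m_0}$. Draw $k\le n$ at random with
$$\Pr(k\ge m)=(1+h)^{-(m-1-m_0)_+},\qquad 1\le m\le n .$$
Then $\mathbb EI_m=hs(1+h)^{\min\{m-1,m_0\}}\le h\sigma$, and $\mathbb ES_n=\sigma+(n-m_0)h\sigma$.

Let $p_m$ be the position taken in round $m$ when $T_1=\dots=T_m=h$. The path with $k=n$ shows that $\sum_m|p_m|\le nB$. Since $I_m=0$ for $m>k$, the expected gain is $\sum_mp_m\mathbb EI_m\le nBh\sigma$. The expected loss is therefore at least
$$L\sigma+h\sigma\,[L(n-m_0)-nB]-D\ \ge\ L\sigma-D .$$
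Finally, $m_0\ge n(1-B/L)-1$ gives $L\sigma\ge R_n/(1+h)$. □

## 5 Bounded Positions

The strategy of theorem 3.2 may hold order $n$ shares in a single round. We now add a constant cap $C>L$ and keep $J$ fixed.

**Definition 5.1 (Capped game).** Let $V^C_{n,J}$ be the value of the game of definition 2.2 with two changes. The player must also satisfy $|\Delta_m|\le C$, and the adversary publishes all regime dates before round $1$. The laws remain hidden and adaptive.

For a spending rate $b\in[B,L]$, put $q=b/C$. For $L\le\Lambda<C$, define
$$F_b(\Lambda):=\max_{t>0}\big[Ct^{1-q}-(C-\Lambda)t\big]=b\Big(\frac{C-b}{C-\Lambda}\Big)^{C/b-1}. \tag{9}$$
The maximum is attained at $t^q=(C-b)/(C-\Lambda)$. Set $F_b(\Lambda)=\infty$ for $\Lambda\in[C,\infty]$, and let
$$\Lambda_0(b)=L,\qquad\Lambda_{i+1}(b)=F_b(\Lambda_i(b)).$$

Taking $t=1$ shows that $F_b(\Lambda)\ge\Lambda$. Each $\Lambda_i$ is a continuous map from $[B,L]$ to $[L,\infty]$, and $\Lambda_i(L)=L$.

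**Theorem 5.2 (Value and exponent under a cap).** *Assume (1), and fix $J\ge1$ and $C>L$.*

(a) *If $\Lambda_{J-1}(B)<C$, then $\limsup_n|V^C_{n,J}-s\Lambda_J(B)|\le D$.*

(b) *Otherwise, let $b_J=\max\{b\in[B,L]:\Lambda_{J-1}(b)\ge C\}$. Then $b_J<L$ and*
$$\lim_{n\to\infty}\frac{\log(1+V^C_{n,J})}{\sqrt{cn}}=1-\frac B{b_J}.$$
*This limit is positive if $\Lambda_{J-1}(B)>C$.*

*Proof.* In case (b), continuity gives $b_J<L$ and $\Lambda_{J-1}(b_J)=C$. In particular, $b_J>B$ if $\Lambda_{J-1}(B)>C$.

*Upper bound.* Fix $b$ with $\Lambda_{J-1}(b)<C$, and use the last $N=\lfloor nB/b\rfloor$ rounds as the window. If a regime meets the window in $k$ rounds, the player holds $C$ shares in the last $\lfloor qk\rfloor$ of them. In all other rounds the player holds nothing. This spends at most $bN\le nB$.

Condition on the price $S$ at the start of such a piece and on its law, whose mean we write as $z-1$. Put $t=z^k$. For $L\le\Lambda<C$, the expectation of $\Lambda$ times the piece's final price, less the gain in the piece, is
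$$S\big[Cz^{k-\lfloor qk\rfloor}-(C-\Lambda)t\big]\le S\big[(1+h)Ct^{1-q}-(C-\Lambda)t\big]\le S\,(1+h)^{1/q}F_b(\Lambda).$$
The last step rescales $t$ by $(1+h)^{1/q}$ in (9).

Iterate this bound backward over the at most $J$ pieces, starting from $\Lambda=L$. Since $h\to0$ and $F_b$ is continuous below $C$, we obtain
$$V^C_{n,J}\le D+(\Lambda_J(b)+o(1))\,s\,e^{\eta(n-N)} .$$
Take $b=B$ for (a), and let $b\downarrow b_J$ for (b).

*A path for the lower bound.* Fix $b\in[B,L)$ and $r\ge1$ with $\Lambda_{r-1}(b)<C$, and abbreviate $\Lambda_i=\Lambda_i(b)$. For $0\le i<r$, let $t_i>1$ attain (9) at $\Lambda_i$. Define
$$v_r=1,\qquad v_i=t_iv_{i+1},\qquad a_i=v_it_i^{-q}\log t_i,\qquad a=\sum_{i<r}a_i .$$
By (9), $\Lambda_iv_i-Cv_i(1-t_i^{-q})=\Lambda_{i+1}v_{i+1}$. Summing over $i$ gives
$$Lv_0-C\sum_{i<r}v_i(1-t_i^{-q})=\Lambda_r. \tag{10}$$

Let $N\le n$ be of order $n$, and suppose that $S_{n-N}=\sigma$. Split the last $N$ rounds into regimes $i=r-1,\dots,0$ of lengths $k_i=Na_i/a+O(1)$. In regime $i$, let the price rise geometrically from $\sigma v_{i+1}$ to $\sigma v_i$. The returns are $O(1/n)$, so they are feasible for large $n$.

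Put $\lambda=\sigma a/N$. The increments increase within regime $i$, and the one that lies $\lfloor qk_i\rfloor$ rounds before its end equals
$$\frac{\sigma v_it_i^{-q}\log t_i}{k_i}\,\big(1+O(1/N)\big)=\lambda+O(\sigma/N^2).$$
Replacing $\lambda$ by this increment changes the next sum by $O(\sigma/N)$. Therefore
$$\sum_{m\in\text{regime }i}(I_m-\lambda)_+=\sigma v_i(1-t_i^{-q})-qk_i\lambda+O(\sigma/N).$$
Together with (10), this gives
$$LS_n-nB\lambda-C\sum_{m>n-N}(I_m-\lambda)_+=\sigma\Big[\Lambda_r+a\Big(b-\frac{nB}N\Big)+O(1/N)\Big]. \tag{11}$$
On any nondecreasing path, the budget and the cap imply
$$\sum_m\Delta_mI_m\le nB\lambda+C\sum_m(I_m-\lambda)_+ . \tag{12}$$

*Lower bound in (a).* Take $b=B$, $r=J$, $N=n$ and $\sigma=s$. By (11) and (12), the loss is at least $s\Lambda_J(B)-D-o(1)$.

*Lower bound in (b).* If $b_J=B$, it suffices that the value is nonnegative. Otherwise take $b=b_J$ and $r=J-1$. Then $\Lambda_r=C$, which forces $r\ge1$ and $\Lambda_{r-1}<C$.

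Choose $b'\in(B,b)$ and $N=\lceil nB/b'\rceil$. Use the remaining regime to play return $h$ in the first $n-N$ rounds, so that $\sigma=se^{\eta(n-N)}$. These rounds contribute at most $C\sigma$ to the last term of (12), which cancels $\sigma\Lambda_r$ in (11). The loss is thus at least
$$\sigma\,[a(b-b')-O(1/n)]-D .$$
The lower limit of the exponent is at least $1-B/b'$. Now let $b'\uparrow b_J$. □

**Remark 5.3 (The tower with bounded positions).** As $C\to\infty$, $F_B(\Lambda)\to B\varphi(\Lambda/B)$ locally uniformly. For each fixed $J$, case (a) therefore applies once $C$ is large, and $\Lambda_J(B)\to B\varphi_J(L/B)$. A small cap brings the blow-up earlier. For $g(y)=y$, $s=1$, $B=1/2$ and $C=2$, the limit is $27/16$ with one regime and $55.296$ with two. With three regimes the value is $e^{\Theta(\sqrt n)}$.

## 6 Related Work

**Minimax option pricing.** DeMarzo, Kremer and Mansour [9] derived option-price bounds from online trading algorithms. The game used here is due to Abernethy, Frongillo and Wibisono [2], and an explicit hedge appears in [1]. Lam and Liu [14] study adversaries with a limited number of price jumps, which is a different restriction from a limited number of return laws.

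The closest work is Chen [6], which introduced the aggregate budget in this game and found the rate $R_n$. We take three ideas from it: the opening climb at full speed, the bound on the player's gain by $nB$ times the largest increment, and the player's initial wait. The regime restriction, the recursion $\varphi$ and the last-round hedge do not appear there. We know of no earlier version of theorem 3.3.

**Constrained hedging.** Superhedging under portfolio constraints is studied by Cvitanić and Karatzas [8] and by Broadie, Cvitanić and Soner [5]. Model-independent and finite-tree versions appear in [11] and [16]. These works do not address how the price depends on the number of regimes.

**Online learning and limited adaptivity.** Piecewise-stationary environments are a standard model in online learning [13, 12], where the main cost is that of detecting changes. In our upper bound the changes are announced and nothing is estimated. The random stopping time in proposition 4.3 follows the familiar rise-then-stop construction for one-way trading [10].

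Iterated logarithms also govern pricing with few price changes [7], set disjointness with few rounds [15], and best-arm identification with few rounds of adaptivity [3]. Those results restrict the algorithm, whereas ours restricts the adversary.

**Iteration of $e^{x-1}$.** The map $\varphi$ is the generating function of the Poisson law with mean one. Thus $\varphi_J(\rho)=\mathbb E\rho^{Z_J}$, where $Z_J$ is the size of generation $J$ in a critical Poisson branching process. The proof of lemma 4.1(c) is the classical argument for Kolmogorov's survival estimate [4].

## 7 Discussion and Open Problems

**Summary of proved results.** For payoffs satisfying (1), the aggregate lower bound of [6] can be strengthened to paths known in advance with $\omega(\sqrt n)$ regimes. Its exponent can be kept with $\log^*n+\omega(1)$ regimes. Neither count can be lowered, even for adaptive adversaries with hidden laws, as long as each change is announced one round ahead.

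The two budgets of [6] also differ more than their exponents suggest. Against i.i.d. returns, the per-step budget still costs $\Theta(e^{\sqrt{cn}})$ for a call, because the pure-drift adversary of [6] is i.i.d. The aggregate budget costs $O(1)$.

**Scope.** As in [2, 6], the criterion is expected loss. Our upper bounds do not control the loss on every path.

**Remaining open problems.**

1. **The additive constant.** For fixed $J$ and a nonlinear payoff, we locate the value only up to $D$. Does it converge for a call, and to what?
2. **Imprecise warnings.** How does the value interpolate between theorem 3.3 and proposition 4.3 if a warning locates the change only within a given number of rounds?
3. **Growing caps.** Theorem 5.2 fixes $C$ and $J$. A formula uniform in both would connect it to theorem 3.3.
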